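# Sharp Time–Accuracy Tradeoff for Fraction Function Minimization in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much time is needed to minimize the fraction function penalty globally, to a prescribed accuracy, for an arbitrary measurement matrix. First, we give an approximation scheme that reweights a fixed number of coordinates and solves $\ell_1$ problems. When $\|b\|_2^2\le K\lambda$, it solves the regularization problem to within $\epsilon\|b\|_2^2$ in time $L^{K/(16\epsilon)+O(K+1)}$, where $L$ is the input length. Second, we prove that no algorithm can lower the constant $1/16$ unless the strong exponential time hypothesis fails. For $\lambda>\|b\|_2^2$, this fixes the optimal exponent up to an absolute additive constant. Finally, we treat the constrained problem with optimal value at most $v$. Under the same hypothesis, the optimal exponent for approximation ratio $1+\epsilon$ is $v/(4\epsilon)+O(v+1)$. For nonnegative signals we obtain the whole tradeoff curve, which becomes flat at ratio $2$.**

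## I. Introduction

Compressed sensing looks for a sparse solution of a linear system $Ax=b$, where $A$ is an $m\times n$ matrix with $m<n$. Minimizing the number of nonzero entries is NP-hard, so this count is usually replaced by a continuous penalty. Li, Zhang, Cui, and Peng [16] use the fraction function

$$p_a(t)=\frac{a|t|}{1+a|t|},\qquad P_a(x)=\sum_{i=1}^n p_a(x_i),\qquad a>0.$$

It comes from image restoration [9] and is a multiple of the transformed $\ell_1$ penalty [20]. They study the constrained problem

$$(FP_a)\qquad \min_x P_a(x)\quad\text{s.t. } Ax=b \tag{1}$$

and the regularization problem

$$(FP_a^\lambda)\qquad \min_x C_\lambda(x),\qquad C_\lambda(x)=\|Ax-b\|_2^2+\lambda P_a(x). \tag{2}$$

We write $(FP_a^+)$ for (1) with the additional constraint $x\ge0$, a problem considered in [7].

The thresholding algorithm of [16] and the difference-of-convex algorithm of [20] aim at stationary points. Guarantees on the quality of such points rest on assumptions about $A$, such as restricted strong convexity [17]. For general matrices, least squares with an $\ell_p$ penalty, $0<p<1$, is strongly NP-hard [5]. Chen *et al.* [6] proved the same for a class of penalties containing $p_a$, even when an additive error of $\lambda$ times a power of the dimension is allowed. For regression with an explicit sparsity constraint, conditional lower bounds on the running time appear in [10] and [18].

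These results do not cover the parameter range singled out in [16]. There, the bound on the size of a minimizer and the fixed-parameter algorithm (Scheme 1) both take

$$\lambda>\|b\|_2^2. \tag{3}$$

In this range $\ell_0$ regularization is trivial, since its only minimizer is $0$. The inapproximability bound of [6] does not apply either, because $x=0$ has error at most $\|b\|_2^2<\lambda$. Yet the minimizer of (2) is nonzero as soon as $2\|A^Tb\|_\infty>\lambda a$, and it may have many small entries. We therefore ask: *how hard is global minimization in the range (3), or more generally when $\|b\|_2^2/\lambda$ is bounded?*

We show that every fixed accuracy can be reached in polynomial time, and we find the degree of the polynomial. If $\|b\|_2^2\le K\lambda$, the optimal degree for error $\epsilon\|b\|_2^2$ is

$$\frac{K}{16\epsilon}+O(K+1).$$

For $(FP_a)$ with optimal value at most $v$, the optimal degree for ratio $1+\epsilon$ is $v/(4\epsilon)+O(v+1)$. For $(FP_a^+)$ it is $v\psi(\epsilon)+O(1)$, where

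$$\psi(\epsilon)=\begin{cases}\dfrac{(1+\epsilon)^2}{4\epsilon},&0<\epsilon\le1,\\[2mm] 1,&\epsilon\ge1.\end{cases} \tag{4}$$

The implied constants are absolute. The upper bounds are unconditional, and the lower bounds assume the strong exponential time hypothesis (SETH). We know of no earlier approximation scheme for these problems.

The algorithm combines familiar ideas: partial enumeration followed by convex programming (see, e.g., [3]), affine majorants of a concave penalty [4], [9], and best $r$-term approximation [8, Ch. 2]. The main work lies in the lower bounds. They use the polynomial test of Aaronson and Wigderson [1], which Abboud, Rubinstein, and Williams [2] brought into fine-grained complexity, and the multiparty framework of Karthik, Laekhanukit, and Manurangsi [13]. Codes have also been used to create gaps in that setting [14]. Our additional steps are to run the test on Shamir shares [19] of an assignment and to convert it into linear equations with variables of either sign. The resulting gap equals the error term of the algorithm, which is why the leading constants agree.

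Section II fixes the computational model and records a property of the fraction function. Section III gives the approximation scheme, and Section IV builds the hard linear systems. Sections V and VI determine the exponents of the constrained and regularization problems. Section VII concludes, and the longer proofs are collected in the Appendix.

## II. Preliminaries and Affine Majorants of the Fraction Function

Write $p=p_1$, $P=P_1$, and $[k]=\{1,\dots,k\}$. Rescaling $x$ and $A$ removes the parameter $a$. Our lower bounds are proved for $a=1$ and thus hold for every fixed rational $a$.

Each of the three problems minimizes

$$F(x)=f(x)+P_a(x),$$

where $f$ is either $\lambda^{-1}\|Ax-b\|_2^2$ or the function equal to $0$ on the feasible set and $+\infty$ elsewhere. The minimum is attained whenever the problem is feasible. Indeed, $P_a$ is concave and bounded below on each orthant, so its minimum over the part of an orthant where $Ax=y$ is attained at a vertex. Hence only supports with linearly independent columns matter, and on each of them $\|Ax-b\|_2$ is coercive.

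An instance consists of rational data, and $L\ge mn$ denotes its length in bits.

*Definition 1:* For positive rationals $K,v,\epsilon$, consider the following tasks.

1) Given an instance of $(FP_a^\lambda)$ with $\|b\|_2^2\le K\lambda$, find $x$ with $C_\lambda(x)\le\min C_\lambda+\epsilon\|b\|_2^2$.
2) Given an instance of $(FP_a)$ with optimal value at most $v$, find a feasible $x$ whose value is at most $1+\epsilon$ times the optimal value.
3) Do the same for $(FP_a^+)$.

The *exponent* of a task is the infimum of all $\kappa\ge0$ such that some deterministic algorithm performs it in time $O(L^\kappa)$. The algorithm and the implied constant may depend on $K,v,\epsilon$. We denote the three exponents by $\kappa_{\rm reg}(K,\epsilon)$, $\kappa_{\rm con}(v,\epsilon)$, and $\kappa_+(v,\epsilon)$.

A *$q$-formula* in $N$ Boolean variables is a conjunction of at most $qN$ clauses, each with at most $q$ literals. By the sparsification lemma [12], SETH [11] is equivalent to the following statement.

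*SETH:* For every $\gamma>0$ there is an integer $q$ such that satisfiability of $q$-formulas cannot be decided in time $O(2^{(1-\gamma)N})$.

*Lemma 1:* For $t\ge0$ and $\sigma\in[0,1]$,

$$p(t)\le\sigma^2t+(1-\sigma)^2.$$

For every $t\ge0$ and every positive integer $J$, some $\sigma\in\{0,1/J,\dots,1\}$ makes the right-hand side at most $(1+1/J)p(t)$.

*Proof:* Put $\sigma^*=1/(1+t)$, so that $p(t)=1-\sigma^*$. Then

$$\sigma^2t+(1-\sigma)^2=p(t)+(\sigma-\sigma^*)^2/\sigma^*.$$

The grid point nearest to $\sigma^*$ is within $1/(2J)$ of it. Since $0$ and $1$ are grid points, it is also within $\min\{\sigma^*,1-\sigma^*\}\le2\sigma^*(1-\sigma^*)$. Multiplying the two bounds gives $(\sigma-\sigma^*)^2/\sigma^*\le p(t)/J$. ∎

## III. An Approximation Scheme for the Three Problems

**Algorithm 1** Partially Reweighted $\ell_1$ Minimization

> Fix integers $r\ge0$ and $J\ge1$.
>
> **for** each $\sigma\in\{0,1/J,\dots,1\}^n$ with at most $r$ entries different from $1$,
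>
> compute a minimizer $x^\sigma$ of $f(x)+a\sum_i\sigma_i^2|x_i|$.
>
> **return** a vector $\hat x$ with the least value of $F$ among the $x^\sigma$.

There are at most $(nJ+1)^r$ subproblems. Each is a linear or convex quadratic program that is bounded below, so it can be solved exactly in polynomial time [15]. Hence there is an absolute constant $c_0$ such that, for fixed $r$ and $J$, Algorithm 1 runs in time $O(L^{r+c_0-1})$.

For $x\in\mathbb R^n$, let $u_1\ge u_2\ge\cdots$ be the numbers $p_a(x_i)$ in decreasing order, continued by zeros. Define

$$T_r(x)=\sum_{i>r}\frac{u_i^2}{1-u_i}.$$

If $u=p(t)$, then $t-p(t)=u^2/(1-u)$. So $T_r(x)$ is the cost of replacing $p_a(x_i)$ by $a|x_i|$ outside the $r$ largest entries.

*Lemma 2:* For every $x$,

$$F(\hat x)\le F(x)+T_r(x)+P_a(x)/J. \tag{5}$$

*Proof:* On the $r$ largest entries of $x$, choose $\sigma_i$ by Lemma 1 with $t=a|x_i|$. Put $\sigma_i=1$ elsewhere. The function

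$$F_\sigma(y)=f(y)+\sum_i\big(a\sigma_i^2|y_i|+(1-\sigma_i)^2\big)$$

majorizes $F$ and is minimized by $x^\sigma$. Therefore $F(\hat x)\le F_\sigma(x^\sigma)\le F_\sigma(x)$, and $F_\sigma(x)$ is at most the right-hand side of (5). ∎

*Lemma 3:* The term $T_r$ obeys the following bounds.

1) If $0<\epsilon\le1$ and $r\ge\psi(\epsilon)P_a(x)$, then $T_r(x)\le\epsilon P_a(x)$.
2) Let $x^*$ solve $(FP_a^\lambda)$ and put $K=\|b\|_2^2/\lambda$. Then $P_a(x^*)\le K$, and for $r>3K/2$,

$$T_r(x^*)\le\frac{K^2}{16(r-3K/2)}.$$

*Proof:* Given in the Appendix.

*Theorem 1:* For all $K,v,\epsilon$,

$$\kappa_{\rm reg}(K,\epsilon)\le\frac K{16\epsilon}+\frac{3K}2+c_0,$$

and both $\kappa_{\rm con}(v,\epsilon)$ and $\kappa_+(v,\epsilon)$ are at most $v\psi(\epsilon)+c_0$.

*Proof:* For the first bound, take $r=\lfloor K/(16\epsilon)+3K/2\rfloor+1$. Then we can choose $J$ with

$$\frac K{16(r-3K/2)}+\frac1J\le\epsilon.$$

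On an instance with $K'=\|b\|_2^2/\lambda\le K$, Lemmas 2 and 3 give $F(\hat x)\le\min F+\epsilon K'$. Multiplying by $\lambda$ gives the required accuracy.

For the other two bounds, take $r=\lfloor v\psi(\epsilon)\rfloor+1$. By continuity of $\psi$, there is $\epsilon'<\min\{\epsilon,1\}$ with $r\ge v\psi(\epsilon')$. Choose $J\ge1/(\epsilon-\epsilon')$ and apply Lemmas 2 and 3 to an optimal solution. ∎

## IV. Linear Systems That Encode Satisfiability

For a vector with $k$ entries equal to $t$, the error term $T_s$ in (5) is $(k-s)(t-p(t))$. We now build systems on which any improvement over this error decides a satisfiability problem.

Fix integers $1\le s<k$ and $q$, and let $\phi$ be a $q$-formula in $N$ variables. Asymptotic notation in this section refers to $N\to\infty$ with all other parameters fixed, and it is uniform in $\phi$.

*Lemma 4:* In time $2^{N/(s+1)+o(N)}$, one can compute from $\phi$

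- a set $\Sigma$ of size $2^{\lceil N/(s+1)\rceil}$, a set $\mathcal V$ of size $2^{o(N)}$, and an integer $Q=\Theta(N)$;
- maps $\mu_{i,\xi}:\Sigma\to\mathcal V$ for $i\in[k]$ and $\xi\in[Q]$;
- a list of $2^{o(N)}$ *tests*, each a family $(\Pi_\xi)_{\xi\in[Q]}$ of subsets of $\mathcal V^k$.

They have the following properties.

1) If $\phi$ is satisfiable, there are a test and $c_1,\dots,c_k\in\Sigma$ such that $(\mu_{i,\xi}(c_i))_{i\in[k]}\in\Pi_\xi$ for every $\xi$.
2) Suppose that $\phi$ is unsatisfiable, and fix a constant $M$. Take any test and any sets $H_1,\dots,H_k\subseteq\Sigma$ of size at most $M$. Then, for all but $O(\sqrt N)$ values of $\xi$,

$$\#\{i:\pi_i\in\mu_{i,\xi}(H_i)\}\le s\quad\text{for every }\pi\in\Pi_\xi. \tag{6}$$

*Proof:* Given in the Appendix.

Fix a rational $\omega>0$. For each test, introduce a vector $x=(y,z)$ with real entries $y_{i,c}$ ($i\in[k]$, $c\in\Sigma$) and $z_{\xi,\pi}$ ($\xi\in[Q]$, $\pi\in\Pi_\xi$). For all $i\in[k]$, $\xi\in[Q]$, and $\nu\in\mathcal V$, impose the equation

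$$\omega\sum_{c:\ \mu_{i,\xi}(c)=\nu}y_{i,c}\;=\;Q\sum_{\pi\in\Pi_\xi:\ \pi_i=\nu}z_{\xi,\pi}. \tag{7}$$

Let $\ell(x)=\sum_cy_{1,c}$. Summing (7) over $\nu$ shows that every solution satisfies

$$\sum_cy_{i,c}=\ell(x)\ \text{ for all }i,\qquad \sum_\pi z_{\xi,\pi}=\frac{\omega\,\ell(x)}Q\ \text{ for all }\xi. \tag{8}$$

After clearing the denominator of $\omega$, write (7) as $Bx=0$. The matrix $B$ has integer entries of size $O(N)$. It has $2^{N/(s+1)+o(N)}$ columns but only $2^{o(N)}$ rows, so it can be written down in time $2^{N/(s+1)+o(N)}$. Within the same time we delete redundant rows and discard any test for which $Bx=0$ forces $\ell(x)=0$. Appending the row $\ell$ to $B$ then gives a wide matrix of full row rank, as assumed in [16].

In the next lemma, $p$ may be any concave nondecreasing function on $[0,\infty)$ with $p(0)=0$ and $p(t)/t\to1$ as $t\to0$, and $P(x)=\sum_ip(|x_i|)$. Put

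$$\rho(t)=1-\frac{p(t)}t,\qquad Y(t)=kp(t)+\omega t,\qquad Z(t)=Y(t)+(k-s)\,t\rho(t). \tag{9}$$

The function $\rho$ is nondecreasing and tends to $0$ at $0$. For the fraction function, $\rho=p$.

*Lemma 5:* Fix $\bar t>0$.

1) If $\phi$ is satisfiable, then for some test and every $t>0$, system (7) has a solution $x\ge0$ with $\ell(x)=t$ and $P(x)\le Y(t)$.
2) Suppose that $\phi$ is unsatisfiable. Let $x$ solve (7) for any test, with $0<\ell(x)\le\bar t$. If either $x\ge0$ or $2\omega\ge s\rho(\bar t)$, then

$$P(x)\ge Z(\ell(x))-o(1),$$

uniformly in $x$ and in the test.

*Proof:* Given in the Appendix.

## V. Optimal Exponents for the Problems $(FP_a)$ and $(FP_a^+)$

We return to the fraction function.

*Lemma 6:* Assume SETH. Suppose that integers $1\le s<k$ and positive rationals $t,\omega$ satisfy

$$Y(t)\le v,\qquad Z(t)>(1+\epsilon)Y(t). \tag{10}$$

Then $\kappa_+(v,\epsilon)\ge s+1$. If also $2\omega\ge s\rho(t)$, then $\kappa_{\rm con}(v,\epsilon)\ge s+1$.

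*Proof:* Suppose that an algorithm performs the task in time $O(L^\kappa)$ with $1\le\kappa<s+1$. Fix a rational $\theta$ strictly between $(1+\epsilon)Y(t)$ and $Z(t)$.

Given a $q$-formula, form the system $Bx=0$, $\ell(x)=t$ for each test. Its length is $L=2^{N/(s+1)+o(N)}$. Run the algorithm on each system, stopping it if it exceeds its time bound. Declare the formula satisfiable if some run returns a feasible $x$ with $P(x)\le\theta$. By Lemma 5 with $\bar t=t$, the answer is correct for all large $N$.

Each output can be checked in time $L^{\kappa+o(1)}$. Indeed, there are $L^{o(1)}$ equations, and a sum of fractions can be computed in nearly linear time by adding them in a balanced tree with fast multiplication. The total time is therefore $2^{\kappa N/(s+1)+o(N)}$ for every $q$. This contradicts SETH. ∎

*Theorem 2:* Assume SETH. For all $v$ and $\epsilon$,

$$v\psi(\epsilon)-2\le\kappa_+(v,\epsilon)\le v\psi(\epsilon)+c_0. \tag{11}$$

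For all $v$ and all $\epsilon\le1$,

$$\frac v{4\epsilon}-1\le\kappa_{\rm con}(v,\epsilon)\le\frac v{4\epsilon}+\frac{3v}4+c_0. \tag{12}$$

*Proof:* The upper bounds follow from Theorem 1, since $\psi(\epsilon)\le1/(4\epsilon)+3/4$ for $\epsilon\le1$.

For the lower bound in (11), we may assume $v\psi(\epsilon)>2$. Condition (10) holds for all sufficiently small $\omega$ provided that

$$kp(t)<v,\qquad (k-s)t>\epsilon k. \tag{13}$$

If $\epsilon>1$, take $k=\lfloor v\rfloor$, $s=k-1$, and a rational $t>\epsilon k$. Lemma 6 gives $\kappa_+\ge\lfloor v\rfloor$.

If $\epsilon\le1$, put $k^*=(1+\epsilon)v/(2\epsilon)$ and $k=\lfloor k^*\rfloor+1$. Then $k>v$. Define

$$h=k-\frac{\epsilon k(k-v)}v=v\psi(\epsilon)-\frac\epsilon v(k-k^*)^2.$$

Since $2<v\psi(\epsilon)\le v/\epsilon$, we have $h>v\psi(\epsilon)-1>1$. Let $s=\lceil h\rceil-1$, so that $1\le s<h<k$. At $t=v/(k-v)$ we have $kp(t)=v$ and $(k-s)t>(k-h)t=\epsilon k$. A slightly smaller rational $t$ satisfies (13). Hence $\kappa_+\ge s+1\ge h$, which proves (11).

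For the lower bound in (12), let $s=\lfloor v/(4\epsilon)\rfloor$. We may assume $s\ge1$. Take $k=2s$ and $\omega=sp(t)/2$. Then

$$Y(t)=sp(t)(2+t/2),\qquad Z(t)-Y(t)=s\,t\,p(t).$$

The second condition in (10) holds exactly when $t>t_1=4\epsilon/(2-\epsilon)$. At $t=t_1$,

$$Y=\frac{16\epsilon s}{4+4\epsilon-3\epsilon^2}<4\epsilon s\le v.$$

So a rational $t$ slightly above $t_1$ satisfies both conditions, and Lemma 6 gives $\kappa_{\rm con}\ge s+1$. ∎

By (11), every constant ratio for $(FP_a^+)$, however large, requires an exponent of at least $v-2$. An exponent of $v+c_0$ already achieves ratio $2$.

The leading term in (12) depends only on the curvature of the penalty at the origin.

*Corollary 1:* Assume SETH. Replace the fraction function by a concave nondecreasing function $p$ with $p(0)=0$ and $p(t)=t-\beta t^2+o(t^2)$ as $t\to0$, where $\beta>0$. Then, for fixed $v$,

$$\kappa_{\rm con}(v,\epsilon)\sim\frac{\beta v}{4\epsilon}\qquad(\epsilon\to0).$$

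*Proof:* Given in the Appendix.

This covers $\log(1+t)$, $1-e^{-t}$, and the minimax concave penalty.

## VI. Optimal Exponent for the Problem $(FP_a^\lambda)$

We cannot simply give every equation a large weight, because that would enlarge $\|b\|_2$. Only the homogeneous equations (7) will be weighted heavily, and the minimizer will choose $\ell(x)$ for itself.

*Theorem 3:* Assume SETH. For all $K$ and $\epsilon$,

$$\frac K{16\epsilon}-\frac{3K}2-1\;\le\;\kappa_{\rm reg}(K,\epsilon)\;\le\;\frac K{16\epsilon}+\frac{3K}2+c_0.$$

*Proof:* The upper bound is in Theorem 1. Put $s=\lfloor K/(16\epsilon)-K\rfloor$. If $s\le K/2$, the claimed lower bound is negative. So assume $s>K/2$, which gives $s\ge1$. It suffices to prove $\kappa_{\rm reg}\ge s+1$. Set

$$k=2s,\qquad \tau=\frac{2K}{4s+K},\qquad \omega=s\tau,\qquad \bar t=2\tau.$$

Then $2\omega=s\bar t\ge s\rho(\bar t)$, and

$$k+\omega\le2s+K/2=K/\tau. \tag{14}$$

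Fix a test. Let $B$ have $m_0$ rows and entries of absolute value at most $b_0$, and put $\Lambda=N(m_0b_0)^{m_0+1}$. Define

$$A=\begin{pmatrix}\ell/\tau\\ \Lambda B\end{pmatrix},\qquad b=(1,0,\dots,0)^T,\qquad\lambda=1/K.$$

The integer $\Lambda$ has $2^{o(N)}$ bits, so again $L=2^{N/(s+1)+o(N)}$. The objective is

$$F(x)=K\big(1-\ell(x)/\tau\big)^2+K\Lambda^2\|Bx\|_2^2+P(x),$$

and the permitted error in $F$ is $\epsilon K$.

Consider, on $[0,2\tau]$, the function

$$E(t)=K(1-t/\tau)^2+Z(t)=K(1-t/\tau)^2+(k+\omega)t-s\,t\,p(t).$$

Let $E^*$ be its minimum, attained at $t_0$. Then $E^*\le E(0)=K$. By (14), $E'(t)<0$ for $t<\tau/2$, so $t_0\ge\tau/2$.

*Case 1 ($\phi$ is satisfiable):* Lemma 5 gives a test for which $\min F\le E^*-s\,t_0\,p(t_0)$. Since $s>K/2$,

$$s\,t_0\,p(t_0)\ge\frac{sK^2}{(4s+K)(4s+2K)}=\frac{K^2}{16s+12K+2K^2/s}>\frac{K^2}{16(s+K)}\ge\epsilon K.$$

Thus $\min F+\epsilon K$ lies below $E^*$ by an amount bounded away from zero independently of $N$.

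*Case 2 ($\phi$ is unsatisfiable):* Take any test and let $x$ minimize $F$. Since $F(x)\le F(0)=K$, we have $\|Bx\|_2\le1/\Lambda$ and $|1-\ell(x)/\tau|\le1$. Apply Cramer's rule to an invertible $m_0\times m_0$ submatrix of $B$. This gives $x'$ with $Bx'=0$ and

$$\|x-x'\|_1\le(m_0b_0)^{m_0+1}\|Bx\|_2\le1/N.$$

Both $\ell$ and $P$ are $1$-Lipschitz in the $\ell_1$-norm, so $F(x)\ge F(x')-o(1)$. If $\ell(x')\notin(0,2\tau]$, then $F(x')\ge K\ge E^*$. Otherwise Lemma 5 gives $F(x')\ge E(\ell(x'))-o(1)$. In either event, $\min F\ge E^*-o(1)$.

For large $N$, a fixed rational threshold slightly below $E^*$ therefore separates the two cases, even when the minimum is found with error $\epsilon K$. As in Lemma 6, an algorithm with exponent $1\le\kappa<s+1$ would decide $q$-formulas in time $2^{\kappa N/(s+1)+o(N)}$ for every $q$, contrary to SETH. ∎

In the range (3) we have $K<1$, so the optimal exponent is $K/(16\epsilon)$ up to an absolute additive constant. In particular, under SETH, no fixed lower bound on $\lambda/\|b\|_2^2$ allows a running time of the form $g(\epsilon)L^{O(1)}$, whatever the function $g$.

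## VII. Conclusion

When $\|b\|_2^2/\lambda$ is bounded, the fraction function regularization problem can be solved globally to any fixed accuracy in polynomial time, with no assumption on the matrix. Under SETH, reweighting a few coordinates and applying $\ell_1$ minimization to the rest attains the best possible leading constant in the exponent. The same holds for the constrained problem. For nonnegative signals, the method is optimal at every ratio, up to an additive constant in the exponent.

Two questions remain open. For signed signals, our bounds differ by a term of order $v+1$, and we do not know whether the full curve (4) is correct there. Also, the results concern the worst case, and the matrices in Theorem 3 are badly scaled. The exponent may be smaller when the columns are normalized and $\lambda a^2$ is fixed.

## Appendix

### Proofs of the Lemmas and the Corollary

*Proof of Lemma 3:* Put $u=u_{r+1}$.

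1) Let $v=P_a(x)$. The first $r$ values $u_i$ are at least $u$, and the others are at most $u$. Hence

$$T_r(x)\le\frac u{1-u}(v-ru).$$

The right-hand side is at most $\epsilon v$ if $ru^2-(1+\epsilon)vu+\epsilon v\ge0$. This holds because $r\ge v\psi(\epsilon)$ makes the discriminant $(1+\epsilon)^2v^2-4r\epsilon v$ nonpositive.

2) Comparison with $0$ gives $\sum_iu_i\le F(0)=K$. The derivative of $\theta\mapsto F(\theta x^*)$ vanishes at $\theta=1$, which is a case of [16, Lemma 5]. Thus

$$\sum_iu_i(1-u_i)=\frac2\lambda\langle b-Ax^*,Ax^*\rangle\le\frac K2.$$

The first $r$ terms on the left add up to at least $u\sum_{i\le r}(1-u_i)\ge u(r-K)$. Therefore

$$T_r(x^*)\le\frac u{(1-u)^2}\sum_{i>r}u_i(1-u_i)\le\frac u{(1-u)^2}\Big(\frac K2-u(r-K)\Big).$$

With $t=u/(1-u)$, the last expression equals $Kt/2-(r-3K/2)t^2$. Maximizing over $t$ gives the claim. ∎

*Proof of Lemma 4:* Let $h=\lceil\sqrt{qN}\rceil$. By repeating clauses and literals, we may assume that $\phi$ has $h^2$ clauses, indexed by $(\alpha,j)\in[h]^2$, each with exactly $q$ literals. Choose a prime $Q$ with $h^2<Q\le2h^2$, and identify $[Q]$ with $\mathbb F_Q$.

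*Step 1 (Shares):* Let $n_0=\lceil N/(s+1)\rceil$ and $\Sigma=\mathbb F_{2^{n_0}}$. Add unused variables so that there are $(s+1)n_0$ of them. Identify assignments, $\mathbb F_2$-linearly, with polynomials of degree at most $s$ over $\Sigma$. Fix distinct $\theta_1,\dots,\theta_k\in\Sigma$, which is possible for large $N$.

Below, $I$ ranges over the subsets of $[k]$ of size $s+1$. For $i\in I$ and $c\in\Sigma$, let $w_{I,i,c}$ be the assignment whose polynomial equals $c$ at $\theta_i$ and vanishes at $\theta_{i'}$ for $i'\in I\setminus\{i\}$. By Lagrange interpolation, every assignment $w$ satisfies

$$w=\bigoplus_{i\in I}w_{I,i,w(\theta_i)}\quad\text{for every }I, \tag{15}$$

where $\oplus$ is addition modulo $2$.

*Step 2 (Counting violated clauses):* For $j\in[h]$ and $l\in[q]$, define polynomials of degree less than $h$ over $\mathbb F_Q$ by their values at $\alpha\in[h]$:

- $e_{j,l}(\alpha)$ is $1$ if the $l$th literal of clause $(\alpha,j)$ is positive, and $-1$ if it is negated;
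- $g_{I,i,c,j,l}(\alpha)$ is $1$ if $w_{I,i,c}$ gives the variable of that literal the value $0$, and $-1$ otherwise.

For $\mathbf c=(c_i)_{i\in I}\in\Sigma^I$, put

$$G_{I,\mathbf c}=\sum_{j=1}^h\prod_{l=1}^q\frac12\Big(1+e_{j,l}\prod_{i\in I}g_{I,i,c_i,j,l}\Big). \tag{16}$$

This polynomial has degree less than $\Delta=q(s+2)h$. At $\alpha\in[h]$, the factor indexed by $(j,l)$ is $1$ if the corresponding literal is false under $\bigoplus_{i\in I}w_{I,i,c_i}$, and $0$ otherwise. So $G_{I,\mathbf c}(\alpha)$ counts the violated clauses with first index $\alpha$. Since $Q>h$, the polynomial $G_{I,\mathbf c}$ vanishes on $[h]$ if and only if this assignment satisfies $\phi$.

*Step 3 (Maps and tests):* Define

$$\mu_{i,\xi}(c)=\big(g_{I,i,c,j,l}(\xi)\big)_{I\ni i,\ j\in[h],\ l\in[q]}\ \in\ \mathcal V=\mathbb F_Q^{\binom{k-1}{s}hq}.$$

Formula (16) computes $G_{I,\mathbf c}(\xi)$ from the vectors $\mu_{i,\xi}(c_i)$, $i\in I$. For any $\pi\in\mathcal V^k$, let $R_{I,\xi}(\pi)$ be the result of the same computation with $\pi_i$ in place of $\mu_{i,\xi}(c_i)$.

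We form one test for each family $(\Gamma_I)_I$ of polynomials over $\mathbb F_Q$ that have degree less than $\Delta$ and vanish on $[h]$. Its sets are

$$\Pi_\xi=\{\pi\in\mathcal V^k:\ R_{I,\xi}(\pi)=\Gamma_I(\xi)\text{ for every }I\}.$$

Both $|\mathcal V|$ and the number of tests are $2^{O(\sqrt N\log N)}$. The field $\Sigma$ and the tables of the maps $\mu_{i,\xi}$ can be computed in time $|\Sigma|N^{O(1)}$. This gives the stated sizes and running time.

*Step 4 (The two properties):* Suppose that $w$ satisfies $\phi$, and put $c_i=w(\theta_i)$. By (15), each polynomial $\Gamma_I=G_{I,(c_i)_{i\in I}}$ vanishes on $[h]$. The test of this family has property 1).

Now suppose that $\phi$ is unsatisfiable. Then no $G_{I,\mathbf c}$ vanishes on all of $[h]$. So $G_{I,\mathbf c}\ne\Gamma_I$, and the two polynomials agree at fewer than $\Delta$ points. Exclude these points for every $I$ and every $\mathbf c\in\prod_{i\in I}H_i$. At most $2^kM^{s+1}\Delta=O(\sqrt N)$ points are excluded.

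If (6) fails at $\xi$, there are $\pi\in\Pi_\xi$, a set $I$, and $c_i\in H_i$ with $\pi_i=\mu_{i,\xi}(c_i)$ for all $i\in I$. Then $G_{I,\mathbf c}(\xi)=R_{I,\xi}(\pi)=\Gamma_I(\xi)$, so $\xi$ was excluded. ∎

*Proof of Lemma 5:*

1) Take the test and the elements $c_i$ from Lemma 4. Set $y_{i,c_i}=t$. For each $\xi$, set $z_{\xi,\pi}=\omega t/Q$ at $\pi=(\mu_{i,\xi}(c_i))_i$. Set all other entries to zero. Then (7) holds, and $P(x)=kp(t)+Qp(\omega t/Q)\le Y(t)$.

2) Put $t=\ell(x)$ and $U=(k+\omega)\bar t$. Since

$$Z(t)=(k+\omega)t-s\,t\rho(t)\le U,$$

we may assume $P(x)\le U$. Fix $\eta>0$ and let $H_i=\{c:y_{i,c}>\eta\}$. Then $|H_i|\le U/p(\eta)$, so Lemma 4 applies to these sets.

Let $d_i$ be the sum of those entries $y_{i,c}$ that are either larger than $\eta$ or negative. The remaining entries of the $i$th block lie in $[0,\eta]$, and by (8) they add up to $t-d_i$. In particular, $d_i\le t$. Put $D=\sum_id_i$.

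*Step 1 (The cost of $y$):* A number $u\in[0,\eta]$ satisfies $u\le p(u)\,\eta/p(\eta)$. Hence the entries of $y$ in $[0,\eta]$ cost at least $kt-D-\eta'$ in total, where $\eta'=U(\eta/p(\eta)-1)$.

The entries indexed by $H_i$ add up to at least $\max\{d_i,0\}$. Since $p$ is subadditive, nondecreasing, and concave, they cost at least $p(\max\{d_i,0\})\ge d_i\,p(t)/t$. Therefore

$$P(y)\ge kt-\rho(t)D-\eta'. \tag{17}$$

*Step 2 (The cost of $z$):* Take $\xi$ for which (6) holds, and let $\chi(\pi)\in[0,s]$ be the count in (6). Sum (7) over $i\in[k]$ and $\nu\in\mu_{i,\xi}(H_i)$. For each $i$, the entries on the left include all those indexed by $H_i$, so their sum is at least $d_i$. Thus

$$\omega D\le Q\sum_\pi\chi(\pi)z_{\xi,\pi}. \tag{18}$$

Write $z_\xi=(z_{\xi,\pi})_\pi$. Since $\chi(\pi)z_{\xi,\pi}\le\frac s2(z_{\xi,\pi}+|z_{\xi,\pi}|)$, relations (8) and (18) give

$$\omega D\le\frac s2\big(\omega t+Q\|z_\xi\|_1\big).$$

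Also $Q\|z_\xi\|_1\ge\omega t$ by (8). Together these yield

$$Q\|z_\xi\|_1\ge W:=\omega t+\frac{2\omega}s\max\{D-st,0\}.$$

By subadditivity, $P(z_\xi)\ge p(W/Q)$. This holds for $(1-o(1))Q$ values of $\xi$. Moreover, $W$ is bounded by a constant because $D\le k\bar t$, and $Q\to\infty$. Hence

$$P(z)\ge(1-o(1))\,Q\,p(W/Q)=W-o(1). \tag{19}$$

*Step 3 (The total cost):* Adding (17) and (19), we obtain

$$P(x)\ge Z(t)+\Big[\frac{2\omega}s\max\{D-st,0\}-\rho(t)(D-st)\Big]-\eta'-o(1).$$

If $2\omega\ge s\rho(\bar t)$, the bracket is nonnegative because $\rho(t)\le\rho(\bar t)$. If $x\ge0$, then (8) and (18) give $D\le st$, and the bracket is again nonnegative. For fixed $\eta$, the term $o(1)$ is uniform in $x$ and in the test. Since $\eta'\to0$ as $\eta\to0$, the claim follows. ∎

*Proof of Corollary 1:* For every $\delta>0$, there is a finite family of affine majorants of $p$, with nonnegative rational coefficients and including $t\mapsto t$, whose minimum $\tilde p$ satisfies

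$$\tilde p\le(1+\delta)p\quad\text{on }\{t:p(t)\le2v\}.$$

To see this, use $t\mapsto t$ near $0$. On a compact interval away from $0$, use finitely many supporting lines with coefficients rounded upward. If the set above is unbounded, then $p$ is bounded, and a constant slightly above $\sup p$ serves for large $t$.

Fix $\gamma\in(0,1)$, and let $\epsilon\le1$ tend to $0$.

*Upper bound:* In Algorithm 1, assign members of this family to at most $r$ coordinates and assign $t\mapsto t$ to the others. Compare the candidates by means of $\tilde p$. Let $x$ be optimal, with value $v'\le v$. Order its entries by decreasing magnitude, and put $u_i=p(|x_i|)$ and $u=u_{r+1}\le v/r$. As in Lemma 2, the error is at most $\delta v'+\sum_{i>r}(|x_i|-u_i)$.

For large $r$, the entries with $i>r$ are uniformly small, so

$$\sum_{i>r}(|x_i|-u_i)\le(1+\gamma)\beta\sum_{i>r}u_i^2\le(1+\gamma)\beta\,u(v'-ru)\le\frac{(1+\gamma)\beta v}{4r}\,v'.$$

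Taking $r=\lfloor(1+\gamma)\beta v/(4\epsilon)\rfloor+1$ and $\delta$ sufficiently small gives ratio $1+\epsilon$ with exponent $r+O(1)$.

*Lower bound:* Lemma 6 remains valid for $p$. In its proof, we check the returned vector with $\tilde p$ in place of $p$, choosing $\delta$ so that $(1+\delta)(1+\epsilon)Y(t)<\theta$.

Take a rational $t\sim2(1+\gamma)\epsilon/\beta$. Put $s=\lfloor(1-\gamma)v/(2t)\rfloor$ and $k=2s$, and choose a rational $\omega\in[s\rho(t)/2,\,s\rho(t)]$. Since $\rho(t)\sim\beta t$,

$$Y(t)\sim2st\to(1-\gamma)v,\qquad \frac{Z(t)-Y(t)}{Y(t)}\sim\frac{\beta t}2\sim(1+\gamma)\epsilon.$$

So (10) holds for small $\epsilon$, and

$$\kappa_{\rm con}(v,\epsilon)\ge s\sim\frac{1-\gamma}{1+\gamma}\cdot\frac{\beta v}{4\epsilon}.$$

Letting $\gamma\to0$ in both bounds proves the corollary. ∎
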